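# On the existence of Hölder continuous optimal feedback control under state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear optimal control problem with a closed convex control set and finitely many smooth state constraints, near a normal extremal whose control is continuous and whose final state satisfies the state constraints strictly. We assume an inward pointing condition, and coercivity for all multipliers of the extremal and of its tails. We prove that there is a locally optimal feedback control which is Hölder continuous with exponent 1/4 up to the boundary of the constraint set. The exponent improves to 1/3 if the inward direction can be taken tangent to the control set, and to 1/2 if the active constraints are linearly independent on such tangent directions. All three exponents are sharp. Under independence, 1/2 is the exact exponent in every problem with a nonzero multiplier, and the local value function is of class $C^{1,1/2}$. If, in addition, the reference control is interior to the control set wherever several state constraints are active together, then the feedback is a Lipschitz function of time, state and the square roots of the constraint slacks.

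**Key Words:** optimal control, state constraints, optimal feedback control, Hölder continuity, value function

**MSC 2020:** 49N35, 49K40, 49N60, 93B52

## 1 Introduction

This paper deals with a nonlinear optimal control problem on a fixed interval $[0,T]$, with controls in a closed convex set $U$ and with state constraints $c_i(t,x(t))\le0$, $i=1,\dots,k$. For problems without state constraints, Dontchev, Krastanov and Veliov [5] proved that coercivity and an isolatedness condition yield a Lipschitz continuous optimal feedback around a reference solution. We ask whether a continuous optimal feedback still exists when the reference trajectory meets the boundary of a state constraint, and how regular it can be. Throughout, the reference process is a normal extremal with a continuous control, and no state constraint is active at time $T$. No other assumption is made on the set of contact times.

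The first question is existence. Under inward pointing conditions, which go back to Soner [13], nearly optimal feedback laws were constructed in [3, 8]. These laws need no second-order hypothesis, but they are in general discontinuous. We show that an inward pointing condition together with coercivity gives a feedback that is locally optimal without any loss in cost, and is Hölder continuous with exponent $1/4$ up to the boundary. The closed-loop equation has a unique solution in the domain of the feedback. The active constraints may be dependent, and the multipliers may be non-unique and have atoms. As in Kojima's work on nonlinear programs [11], coercivity is then required for all multipliers; here this includes those of the tails of the reference process.

The second question is the best exponent. It is $1/4$ in the generality just described. It is $1/3$ when the inward direction can be chosen tangent to $U$ in a two-sided sense, and $1/2$ under an independence condition of the type used by Hager [7]. In the last case the loss of Lipschitz continuity is not limited to special examples: the exponent is exactly $1/2$ whenever the multiplier of the state constraints is not zero.

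The third question is what replaces the Lipschitz property. Assume independence, and assume that the reference control is interior to $U$ at times when two or more state constraints are active. We prove that
$$u^*(t,x)=\Phi\Big(t,x,\sqrt{-c_1(t,x)},\dots,\sqrt{-c_k(t,x)}\Big)\qquad\text{with $\Phi$ Lipschitz continuous.}$$
These square roots are, up to a factor, Valentine's slack variables; see [9]. Without state constraints the formula reduces to the theorem of [5].

Two earlier results are closest to ours. Dontchev and Hager [4] proved, under independence and coercivity, that optimal controls depend on a parameter in a Lipschitz way in $L^2$ and in a Hölder way in $L^\infty$. There the initial time is fixed and no constraint is active at it, whereas a feedback requires estimates that are uniform as the initial point reaches the boundary. Cannarsa, Capuani and Cardaliaguet [2] proved, for $\dot x=u$ in a smooth domain, that the value function is semiconcave up to the boundary with a remainder of order $3/2$. This one-sided estimate corresponds to our exponent $1/2$. We obtain the two-sided estimate under independence and coercivity, for nonlinear dynamics, control constraints and domains with corners.

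Our main tools are a differential inequality for penalized extremals and Brouwer's theorem on invariance of domain. Section 2 states the problem and the assumptions, and Section 3 collects estimates for the optimality system. Section 4 solves the problem for nearby initial data. The feedback is constructed in Section 5, and its Lipschitz representation is proved in Section 6. Section 7 shows that the exponents are sharp, and Section 8 treats the value function.

## 2 The optimal control problem

For $\tau\in[0,T]$ and $\xi\in\mathbb R^n$, problem $\mathrm P(\tau,\xi)$ is to minimize
$$J(\tau,\xi;u):=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt \tag{1}$$
over $u\in L^\infty$, subject to
$$\dot x=f(t,x,u),\quad x(\tau)=\xi,\quad u(t)\in U\ \text{ a.e.},\quad c(t,x(t))\le0\ \text{ on }[\tau,T]. \tag{2}$$
Controls satisfying (2) are called admissible. The set $U\subset\mathbb R^m$ is closed and convex. The functions $g$ and $c:\mathbb R^{1+n}\to\mathbb R^k$ have locally Lipschitz second derivatives. The functions $f$ and $h$ are twice differentiable in $(x,u)$; they and these derivatives are locally Lipschitz in $(t,x,u)$.

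Put $H(t,x,u,\lambda)=h(t,x,u)+\lambda^\top f(t,x,u)$, and let $N_U$ be the normal cone mapping of $U$. The gradients of $g,h,H$ are columns, while $f_x,f_u,c_x$ are Jacobian matrices. We write $c_{i,x}$ for the $i$th row of $c_x$, and $c_I$ for the components of $c$ with indices in $I$.

A *stationary process* on $[\tau,T]$ is a quadruple $(x,u,\lambda,\mu)$ with the following properties. The control $u$ is continuous with values in $U$, and $\dot x=f(t,x,u)$. Each $\mu_i$, $i=1,\dots,k$, is a finite nonnegative measure on $[\tau,T]$, concentrated on $\{t:c_i(t,x(t))\ge0\}$. Finally, for **every** $t\in[\tau,T]$,
$$\lambda(t)=g_x(x(T))+\int_t^T H_x(s,x,u,\lambda)\,ds+\int_{[t,T]}c_x(s,x)^\top d\mu, \tag{3}$$
$$H_u(t,x(t),u(t),\lambda(t))+N_U(u(t))\ni0. \tag{4}$$
The trajectory is not required to satisfy the state constraints. Note that $\lambda$ is left continuous, and that restricting a stationary process to $[t,T]$ gives a stationary process.

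Fix an admissible control $\bar u$ for $\mathrm P(0,x_0)$, with trajectory $\bar x$. Let $\mathcal M(\tau)$ be the set of pairs $(\lambda,\mu)$ for which $(\bar x,\bar u,\lambda,\mu)$ is stationary on $[\tau,T]$. Our **standing assumptions** are
$$\bar u\text{ is continuous},\qquad \mathcal M(0)\neq\emptyset,\qquad c(T,\bar x(T))<0. \tag{5}$$
The first is necessary for $\bar u$ to be generated by a continuous feedback; in [5] it is derived from isolatedness and coercivity. The second is the minimum principle in normal form. The third cannot be omitted, by Example 7.4.

A bar over a function means evaluation along $(\bar x,\bar u)$. Let $E$ be the linear span of $U-U$. For $w\in L^2([\tau,T];E)$, let $y$ solve $\dot y=\bar f_xy+\bar f_uw$, $y(\tau)=0$, and set
$$\Omega_{\lambda,\mu}(w)=y(T)^\top\bar g_{xx}y(T)+\int_\tau^T\big(y^\top\bar H_{xx}y+2y^\top\bar H_{xu}w+w^\top\bar H_{uu}w\big)dt+\sum_i\int_{[\tau,T]}y^\top\bar c_{i,xx}\,y\,d\mu_i .$$
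Here the derivatives of $H$ are taken at $(t,\bar x(t),\bar u(t),\lambda(t))$.

– **Coercivity:** there is $\rho>0$ such that, for all $\tau\in[0,T]$ and $(\lambda,\mu)\in\mathcal M(\tau)$,
$$\Omega_{\lambda,\mu}(w)\ge\rho\|w\|_2^2\quad\text{for all }w\in L^2([\tau,T];E), \tag{6}$$
$$v^\top H_{uu}(\tau,\bar x(\tau),\bar u(\tau),\lambda(\tau))\,v\ge\rho|v|^2\quad\text{for all }v\in E. \tag{7}$$

Taking $w$ supported on short intervals shows that (7) follows from (6) if the multipliers have no atoms, or if $f$ is affine in $u$. Coercivity is automatic if $f$ is affine in $(x,u)$ and $g$, $c_i$, $h-\frac\rho2|u|^2$ are convex in $(x,u)$.

We turn to the constraint qualifications. A *tangent field* near $u_0\in U$ is a Lipschitz map $w$ from a relative neighborhood of $u_0$ in $U$ to $\mathbb R^m$, such that $w(u)$ is orthogonal to $N_U(u)$ for every $u$. The values $w(u_0)$ of all such fields form a linear space $\mathcal T(u_0)$. If $U$ is polyhedral, constant fields show that $\mathcal T(u_0)=N_U(u_0)^\perp$. The same equality holds if $U$ is described by $C^2$ inequalities whose active gradients at $u_0$ are independent: project a constant vector onto the orthogonal complement of these gradients at $u$.

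Let $I(t)=\{i:c_i(t,\bar x(t))=0\}$ and $b_i(t)=\bar c_{i,x}(t)\bar f_u(t)$. Each of the following conditions is meant for every $t\in[0,T]$.

– **(A1) Inward pointing:** there is $v\in U$ with $b_i(t)(v-\bar u(t))<0$ for all $i\in I(t)$.

– **(A2) Tangential inward pointing:** there is $w\in\mathcal T(\bar u(t))$ with $b_i(t)w<0$ for all $i\in I(t)$.

– **(A3) Independence:** the linear forms $b_i(t)$, $i\in I(t)$, are independent on $\mathcal T(\bar u(t))$.

– **(A4)** Condition (A3) holds, and $\bar u(t)\in\operatorname{int}U$ whenever $I(t)$ has more than one element.

Each condition implies the preceding one. For (A2)⇒(A1), note that $\mathcal T(u)$ lies in the closure of the cone generated by $U-u$. If $U=\mathbb R^m$, then (A1) coincides with (A2), and (A3) with (A4). **Condition (A1) is assumed from now on.**

**Remark 2.1.** We fix some local data. For each $\theta\in[0,T]$, with $I=I(\theta)$, choose $\gamma>0$ and a small relatively open neighborhood $\mathcal N(\theta)$ of $(\theta,\bar x(\theta),\bar u(\theta))$ in $[0,T]\times\mathbb R^n\times U$ on which the following hold.

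(a) $c_i<0$ for $i\notin I$.

(b) For some $v_\theta\in U$, we have $c_{i,x}(s',x')f_u(s,x,u)(v_\theta-u)\le-\gamma$ for $i\in I$ and any two points $(s,x,u)$, $(s',x',u')$ of $\mathcal N(\theta)$.

(c) If (A2) is assumed, a tangent field $w_\theta$ satisfies $c_{i,x}f_uw_\theta(u)\le-\gamma$ for $i\in I$.

(d) If (A3) is assumed, there is a matrix $W_\theta(u)$ whose $|I|$ columns are tangent fields and for which $c_{I,x}f_uW_\theta(u)$ has a bounded inverse.

(e) If (A4) is assumed and $|I|\ge2$, then $u\in\operatorname{int}U$.

Finitely many of these neighborhoods cover the graph of $(\bar x,\bar u)$. We keep only these and take a common $\gamma$. By the Lebesgue number lemma there are $s_0,\eta>0$ such that every $t\in[0,T]$ has an *anchor* $\theta$, meaning that
$$(s,x,u)\in\mathcal N(\theta)\quad\text{whenever } s\in[0,T],\ u\in U,\ |s-t|\le s_0,\ |x-\bar x(s)|\le\eta,\ |u-\bar u(s)|\le\eta .$$
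Decreasing $s_0$ and $\eta$, we also arrange that all $c_i(s,x)$ are below a negative constant when $s\ge T-s_0$ and $|x-\bar x(s)|\le\eta$.

Below, $C$ and the constants in $O(\cdot)$ do not depend on the initial data, on the process, or on the penalty parameter $\varepsilon$ of Section 4. For two processes, one unprimed and one primed, we write $\Delta x=x-x'$, and so on.

## 3 Preliminaries

**Lemma 3.1.** *For stationary processes with $\|x-\bar x\|_\infty\le\eta$ and $\|u-\bar u\|_\infty\le\eta$, the norm $\|\lambda\|_\infty$ and the total mass of $\mu$ are bounded by a constant $C$.*

*Proof.* Let $\tau\le t<t_1\le T$ with $t_1-t\le s_0$, and put $a=\sum_i\mu_i([t,t_1))$. By (3) and Gronwall's inequality, $|\lambda|\le C(1+|\lambda(t_1)|+a)$ on $[t,t_1]$. Let $\theta$ be an anchor of $t$. Test (4) at $t$ with $v_\theta$, and express $\lambda(t)-\lambda(t_1)$ by (3). Remark 2.1(a),(b) gives
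$$0\le H_u^\top(v_\theta-u(t))\le C(1+|\lambda(t_1)|)+C(t_1-t)a-\gamma a .$$
Hence $a\le C(1+|\lambda(t_1)|)$ when $t_1-t$ is below a fixed positive number. Since $\mu(\{T\})=0$ and $\lambda(T)=g_x(x(T))$, a bounded number of backward steps proves the claim. □

**Lemma 3.2.** *Let $(x_j,u_j,\lambda_j,\mu_j)$ be processes as in Lemma 3.1 on $[\tau_j,T]$, with $\tau_j\to\tau$. Let $(x,u)$ be continuous on a closed interval containing all $[\tau_j,T]$, and suppose that $\|x_j-x\|_\infty+\|u_j-u\|_\infty\to0$. Then there is a stationary process $(x,u,\lambda,\mu)$ on $[\tau,T]$ such that, along a subsequence, $\mu_j\to\mu$ weakly as measures on $[0,T]$, $\lambda_j\to\lambda$ a.e. on $[\tau,T]$, and $\lambda_j(\tau_j)\to\lambda(\tau)$.*

*Proof.* Lemma 3.1 gives a weak limit $\mu$, and each $\mu_i$ is concentrated on $\{t\ge\tau:c_i(t,x(t))\ge0\}$. Define $\lambda$ by (3). The last integral in (3) converges for every $t>\tau$ that is not an atom of $\mu$. The integral over all of $[\tau_j,T]$ converges to that over $[\tau,T]$. Gronwall's inequality and dominated convergence now give both assertions about $\lambda_j$. The graph of $N_U$ is closed, so (4) holds at $\tau$ and almost everywhere. By left continuity it holds everywhere. □

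Assume coercivity, and consider the sets
$$\Lambda=\{(t,\bar x(t),\lambda(t)):t\in[0,T],\ (\lambda,\mu)\in\mathcal M(t)\},\qquad \mathcal O_\beta=\{P\in[0,T]\times\mathbb R^{2n}:\operatorname{dist}(P,\Lambda)<\beta\}.$$
They are bounded by Lemma 3.1. By (7) there are $r_0,\beta_0>0$ such that $H_{uu}(t,x,v,\lambda)\ge\rho/2$ on $E$ whenever $(t,x,\lambda)\in\mathcal O_{\beta_0}$ and $|v-\bar u(t)|\le2r_0$. For $P=(t,x,\lambda)\in\mathcal O_{\beta_0}$, let $\hat u(P)$ be the unique minimizer of $H(t,x,\cdot,\lambda)$ over $\{v\in U:|v-\bar u(t)|\le r_0\}$.

If $P'\in\Lambda$ is close to $P$ and has time component $t'$, then $\bar u(t')$ belongs to this set and solves (4) for $P'$. Adding the two variational inequalities gives $|\hat u(P)-\bar u(t')|\le C|P-P'|$. Therefore
$$\sup_{(t,x,\lambda)\in\mathcal O_\beta}\big(|x-\bar x(t)|+|\hat u(t,x,\lambda)-\bar u(t)|\big)\to0\quad\text{as }\beta\to0. \tag{8}$$
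Decrease $\beta_0$ so that this supremum is below $\min\{\eta,r_0/2\}$ for $\beta=\beta_0$. Then $\hat u(P)$ solves (4). The same comparison of two variational inequalities shows that $\hat u$ is Lipschitz continuous on $\mathcal O_{\beta_0}$.

For $\beta<\beta_0$, call a stationary process *$\beta$-close* if, for all $t$,
$$(t,x(t),\lambda(t))\in\operatorname{cl}\mathcal O_\beta\quad\text{and}\quad u(t)=\hat u(t,x(t),\lambda(t)).$$
The reference pair, with any element of $\mathcal M(\tau)$, is $\beta$-close for every $\beta$.

**Lemma 3.3.** *Assume coercivity. There are $r\in(0,r_0]$ and $\beta\in(0,\beta_0)$ with the following property. Every $\beta$-close process on $[\tau,T]$, with $x(\tau)=\xi$, satisfies $\|x-\bar x\|_\infty\le r/2$, $\|u-\bar u\|_\infty\le r/2$ and*
$$J(\tau,\xi';u')-J(\tau,\xi;u)+\int_{[\tau,T]}\big(c(t,x')-c(t,x)\big)^\top d\mu\ \ge\ \lambda(\tau)^\top(\xi'-\xi)+\frac\rho4\|u'-u\|_2^2-C|\xi'-\xi|^2 . \tag{9}$$
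*Here $\xi'$ is any point with $|\xi'-\bar x(\tau)|\le r$, the control $u'$ is any measurable $U$-valued function with $\|u'-\bar u\|_\infty\le r$, and $x'$ is the corresponding trajectory, feasible or not.*

*Proof.* We first show that, for small $\beta$, the multipliers of every $\beta$-close process satisfy
$$\Omega_{\lambda,\mu}(w)\ge\tfrac34\rho\|w\|_2^2\quad\text{for all }w\in L^2([\tau,T];E). \tag{10}$$
Suppose not. Then there are $\beta_j$-close processes on $[\tau_j,T]$, with $\beta_j\to0$, and functions $w_j$ of norm one violating (10). Extend $w_j$ and the associated $y_j$ by zero to $[0,T]$. By (8) and Lemma 3.2, we may assume that $\tau_j\to\tau$ and that the multipliers converge to some $(\lambda,\mu)\in\mathcal M(\tau)$. We may also assume that $w_j\rightharpoonup w$, so that $y_j\to y$ uniformly.

All terms of the quadratic form converge, except possibly the one containing $R_j=H_{uu}(\cdot,\bar x,\bar u,\lambda_j)$. These matrices are bounded and converge a.e. on $[\tau,T]$. By (7) and the definition of $\Lambda$, they satisfy $R_j\ge\rho-o(1)$ on $E$, uniformly on $[\tau_j,T]$. Writing $w_j=w+(w_j-w)$, we obtain
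$$\liminf_j\Omega_{\lambda_j,\mu_j}(w_j)\ge\Omega_{\lambda,\mu}(w)+\rho(1-\|w\|_2^2)\ge\rho .$$
This contradiction proves (10).

For small $r$ the trajectory $x'$ exists and $\|x'-\bar x\|_\infty\le Cr$. Given $r$, choose $\beta$ so that (10) holds and the supremum in (8) is at most $r/2$. Put $X=x'-x$ and $w=u'-u$. Integration by parts using (3) shows that the left side of (9), minus $\lambda(\tau)^\top X(\tau)$, equals
$$\big[g(x'(T))-g(x(T))-g_x^\top X(T)\big]+\int_\tau^T\big[H(t,x',u',\lambda)-H(t,x,u,\lambda)-H_x^\top X\big]dt+\int_{[\tau,T]}\big[c(t,x')-c(t,x)-c_xX\big]^\top d\mu ,$$
with derivatives taken along the unprimed process.

Apply Taylor's formula, and use $H_u^\top w\ge0$, which follows from (4). The second derivatives at the intermediate points differ by $O(r)$ from those along $(\bar x,\bar u)$. If $y$ is associated with $w$ as in Section 2, Gronwall's inequality gives
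$$\|y\|_\infty\le C\|w\|_2,\qquad\|X-y\|_\infty\le C(|X(\tau)|+r\|w\|_2).$$
By Lemma 3.1 the expression above is therefore at least
$$\tfrac12\Omega_{\lambda,\mu}(w)-Cr\|w\|_2^2-C|X(\tau)|\,\|w\|_2-C|X(\tau)|^2,$$
with $C$ independent of $r$ and $\beta$. For small $r$, (10) and Young's inequality yield (9). □

We fix these $r$ and $\beta$. Adding the two inequalities (9) for two $\beta$-close processes on the same interval gives
$$\frac\rho2\|\Delta u\|_2^2+\int_{[\tau,T]}\big(c(t,x)-c(t,x')\big)^\top d(\mu-\mu')\le\Delta\lambda(\tau)^\top\Delta\xi+C|\Delta\xi|^2 . \tag{11}$$
We shall use the notation
$$e_0:=|\Delta\xi|+\|\Delta u\|_2,\qquad\text{so that}\quad\|\Delta x\|_\infty\le Ce_0 .$$

Under independence the multipliers are controlled by the primal variables. To state this we use, as in [4, 7], the variables
$$\nu(t)=\mu([t,T]),\qquad p(t)=\lambda(t)-c_x(t,x(t))^\top\nu(t).$$

**Lemma 3.4.** *Assume (A3). Any two processes as in Lemma 3.1, on the same interval, satisfy*
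$$\|\Delta p\|_\infty+\|\Delta\dot p\|_1+\|\Delta\dot x\|_1+\|\Delta\nu\|_1\le Ce_0,\qquad|\Delta\nu(t)|+|\Delta\lambda(t)|\le C(|\Delta u(t)|+e_0)\ \text{ for all }t. \tag{12}$$

*Proof.* By (3) and Fubini's theorem, $p(T)=g_x(x(T))$ and
$$-\dot p=H_x(t,x,u,p+c_x^\top\nu)+\sum_i\nu_i\big(c_{i,xt}^\top+c_{i,xx}f\big).$$
The right side is Lipschitz in $(x,u,p,\nu)$ on bounded sets. With $Z=|\Delta p|+|\Delta\nu|$ we get $|\Delta p(t)|\le C\big(e_0+\int_t^TZ\big)$.

For $t>T-s_0$ we have $\Delta\nu(t)=0$. Let $t\le T-s_0$, let $\theta$ be an anchor of $t$, and put $I=I(\theta)$. For $i\notin I$ the function $\Delta\nu_i$ is constant on $[t,t+s_0]$, so
$$|\Delta\nu_i(t)|\le s_0^{-1}\int_t^T|\Delta\nu|\,ds. \tag{13}$$
Inclusion (4) gives $W_\theta(u)^\top\big(h_u+f_u^\top(p+c_x^\top\nu)\big)=0$. By Remark 2.1(d), this determines $\nu_I$ as a Lipschitz function of $x,u,p$ and the other components of $\nu$. Hence
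$$Z(t)\le C\Big(|\Delta u(t)|+e_0+\int_t^TZ\,ds\Big).$$
Gronwall's inequality gives $\|Z\|_1\le Ce_0$, and (12) follows. □

**Remark 3.5.** Lemma 3.4 does not use coercivity. It shows that under (A3) the set $\mathcal M(0)$ has a single element $(\bar\lambda,\bar\mu)$, and that $\mathcal M(\tau)$ consists of its restriction. Moreover $\bar\mu$ has no atoms, since deleting an atom at $\tau$ would produce a second element of $\mathcal M(\tau)$. Thus under (A3) our coercivity assumption is the usual one, namely (6) for $\tau=0$ and the unique multiplier.

## 4 Optimal controls for nearby initial data

In this section we assume coercivity. For $\delta>0$ let
$$\Gamma_\delta=\{(t,x)\in[0,T]\times\mathbb R^n:\ |x-\bar x(t)|\le\delta,\ c(t,x)\le0\}.$$
Denote by $c_+$ the componentwise positive part of $c$. For $\varepsilon>0$ consider the system
$$\dot x=f(t,x,u),\qquad\dot\lambda=-H_x(t,x,u,\lambda)-c_x(t,x)^\top\dot\mu,\qquad\lambda(T)=g_x(x(T)), \tag{14}$$
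in which $u=\hat u(t,x,\lambda)$ and $\dot\mu=c_+(t,x)/\varepsilon$. Its right side is Lipschitz on $\mathcal O_{\beta_0}$. A solution on $[\tau,T]$ with graph in $\operatorname{cl}\mathcal O_\beta$ will be called an *$\varepsilon$-extremal*. With $d\mu=\dot\mu\,dt$, it is a $\beta$-close stationary process.

Lipschitz continuity in time of an optimal control is known under conditions of type (A2) or (A3); see [7, 12]. We need bounds that are uniform in $\varepsilon$ and in the initial point. We derive them in the spirit of the estimates of Brezis [1] for regularized second-order monotone equations.

**Lemma 4.1.** *Every $\varepsilon$-extremal with $c(\tau,x(\tau))\le0$ satisfies*
$$\|c_+(\cdot,x)\|_\infty\le C\sqrt\varepsilon,\qquad\|\dot u\|_2\le C.$$
*Under (A2) it also satisfies $\|\dot u\|_\infty+\|\dot\mu\|_\infty\le C$.*

*Proof.* Write $c(t)$ for $c(t,x(t))$. The function $c_+$ is uniformly Lipschitz and vanishes at $T$. By Lemma 3.1 its integral is at most $C\varepsilon$. This gives the first bound.

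For fixed $\varepsilon$, the functions $u$, $\dot c$ and $q(t):=H_u(t,x(t),u(t),\lambda(t))$ are Lipschitz. Almost everywhere,
$$\dot q=H_{uu}\dot u-f_u^\top c_x^\top\dot\mu+O(1),\qquad\ddot c=c_xf_u\dot u+O(1). \tag{15}$$
The Lipschitz dependence of the data on $t$ contributes only to the terms $O(1)$. Since $-q\in N_U(u)$ and $N_U$ is monotone, $\dot q^\top\dot u\le0$. Also $\dot u\in E$. Consequently
$$\frac\rho2|\dot u|^2\le\dot\mu^\top c_xf_u\dot u+C|\dot u|. \tag{16}$$

Set $\varphi=|c_+|^2/(2\varepsilon)=\varepsilon|\dot\mu|^2/2$. Then $\dot\varphi=\dot\mu^\top\dot c$ is Lipschitz, and (15) and (16) give
$$\ddot\varphi=\dot\mu^\top\ddot c+\frac1\varepsilon\sum_{i:\,c_i>0}\dot c_i^2\ \ge\ \frac\rho4|\dot u|^2-C(1+|\dot\mu|)\quad\text{a.e.} \tag{17}$$
Both $\varphi$ and $\dot\varphi$ vanish at $\tau$ and at $T$. Integrating (17) and using Lemma 3.1, we obtain $\|\dot u\|_2\le C$.

Assume (A2). Near any $t$, with anchor $\theta$, we have $q^\top w_\theta(u)\equiv0$. Differentiating this identity and using (15) and Remark 2.1(c), we get
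$$\gamma\sum_i\dot\mu_i\le C(1+|\dot u|)\quad\text{a.e.}$$
Thus (17) implies $\ddot\varphi\ge\gamma'|\dot\mu|^2-C$ for a constant $\gamma'>0$. If $\dot\mu\not\equiv0$, then $\varphi$ and $|\dot\mu|$ attain their maxima at a common interior point. Near that point $\varphi$ cannot be strictly convex, so $\gamma'\|\dot\mu\|_\infty^2\le C$. Now (16) bounds $\|\dot u\|_\infty$. □

**Lemma 4.2.** *There is $\delta\in(0,r]$ such that, for all $\varepsilon\in(0,\delta]$ and $(\tau,\xi)\in\Gamma_\delta$, there exists an $\varepsilon$-extremal on $[\tau,T]$ with $x(\tau)=\xi$.*

*Proof.* *Step 1. There is $\delta_1>0$ such that every $\varepsilon$-extremal with $\varepsilon\le\delta_1$ and $(\tau,x(\tau))\in\Gamma_{\delta_1}$ has its graph in the open set $\mathcal O_\beta$.*

Suppose not. Then there are $\varepsilon_j$-extremals with $\varepsilon_j\to0$, with feasible initial points satisfying $|x_j(\tau_j)-\bar x(\tau_j)|\to0$, and with times $t_j$ at which $(t_j,x_j(t_j),\lambda_j(t_j))$ has distance $\beta$ from $\Lambda$.

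Apply (11) to the $j$th process and the reference process, the latter with the restriction of some $(\bar\lambda,\bar\mu)\in\mathcal M(0)$. The integral in (11) is at least $-\int c_+(t,x_j)^\top d\bar\mu\ge-C\sqrt{\varepsilon_j}$. Hence $\|u_j-\bar u\|_2\to0$ and $\|x_j-\bar x\|_\infty\to0$. In particular,
$$u_j(T)=\hat u\big(T,x_j(T),g_x(x_j(T))\big)\to\bar u(T).$$
The functions $u_j-\bar u$ are equicontinuous by Lemma 4.1. They tend to zero in $L^2$ and at $T$, so they tend to zero uniformly. Lemma 3.2, applied on the intervals $[t_j,T]$, shows that a subsequence of $(t_j,x_j(t_j),\lambda_j(t_j))$ converges to a point of $\Lambda$. This is a contradiction.

*Step 2. For fixed $\varepsilon\le\delta_1$, the set $S\subset\Gamma_{\delta_1}$ of initial points of $\varepsilon$-extremals is closed and relatively open.*

Closedness follows from the compactness of $\operatorname{cl}\mathcal O_\beta$ and continuous dependence in (14).

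Let $\pi$ be the projection of $\mathbb R$ onto $[0,T]$. Let $G$ be the set of $(\tau,a)\in\mathbb R^{1+n}$ for which the solution of (14) with $x(T)=a$ exists on $[\pi(\tau),T]$ and has its graph in $\mathcal O_\beta$. The set $G$ is open, and the map
$$\Psi:G\to\mathbb R^{1+n},\qquad\Psi(\tau,a)=(\tau,x(\pi(\tau))),$$
is continuous. It is also injective. Indeed, for two $\varepsilon$-extremals the integral in (11) is nonnegative, because $c\mapsto c_+$ is monotone. Equal initial states therefore force equal controls, and hence equal final states. By invariance of domain, $\Psi(G)$ is open. By Step 1, $S=\Psi(G)\cap\Gamma_{\delta_1}$.

*Step 3. For small $\delta$, the set $S$ contains $\Gamma_\delta$.*

The set $S$ contains $(T,\bar x(T))$, so by Step 2 it contains the graph of $\bar x$. Let $(\tau,\xi)\in\Gamma_\delta$, let $\theta$ be an anchor of $\tau$, and put $X=\xi-\bar x(\tau)$. Along the segment from $\bar x(\tau)$ to $\xi$ we have $c_i(\tau,\bar x(\tau)+sX)\le Cs(1-s)|X|^2$. Consider the path
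$$s\mapsto\bar x(\tau)+sX+\frac C\gamma s(1-s)|X|^2\,\bar f_u(\theta)(v_\theta-\bar u(\theta)),\qquad s\in[0,1].$$
By Remark 2.1(a),(b), for small $\delta$ it joins $\bar x(\tau)$ to $\xi$ within the section of $\Gamma_{\delta_1}$ at time $\tau$. Hence $(\tau,\xi)\in S$. □

**Theorem 4.3.** *Assume (5), (A1) and coercivity. For every $(\tau,\xi)\in\Gamma_\delta$ there is a $\beta$-close stationary process whose control $u$ is admissible for $\mathrm P(\tau,\xi)$ and satisfies $\|\dot u\|_2\le C$. This control is the unique minimizer of $J(\tau,\xi;\cdot)$ among the admissible controls within $L^\infty$ distance $r$ of $\bar u$. Under (A2), the measure $\mu$ has a density $\dot\mu$, and $\|\dot u\|_\infty+\|\dot\mu\|_\infty\le C$.*

*Proof.* Let $\varepsilon\to0$ in Lemma 4.2. By Lemma 4.1 and the Arzelà–Ascoli theorem, the trajectories and controls converge uniformly along a subsequence, and the limit satisfies the state constraints. Lemma 3.2 supplies its multipliers. The limit process is $\beta$-close: the defining conditions pass to the limit at $\tau$ and almost everywhere, and then hold everywhere by left continuity. The bounds of Lemma 4.1 are preserved.

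If $u'$ is admissible, the integral in (9) is nonpositive. Thus (9) with $\xi'=\xi$ gives optimality and uniqueness. □

We denote this control by $u[\tau,\xi]$, its trajectory by $x[\tau,\xi]$, and its cost by $V(\tau,\xi)$. The function $V$ is the *local value function*. Inequality (9), applied to the reference process, shows that $u[\tau,\bar x(\tau)]=\bar u$ on $[\tau,T]$.

## 5 Hölder continuous optimal feedback control

We adapt Definition 5.1 of [5] to state constraints.

**Definition 5.1.** Let $\Gamma\subset\{(t,x)\in[0,T]\times\mathbb R^n:c(t,x)\le0\}$ contain $\Gamma_{\delta'}$ for some $\delta'>0$. A function $u^*:\Gamma\to U$ is a *locally optimal feedback control* around $(\bar x,\bar u)$ if $u^*(t,\bar x(t))=\bar u(t)$ and there is $r>0$ such that, for every $(\tau,\xi)\in\Gamma$:

(i) the equation $\dot x=f(t,x,u^*(t,x))$, $x(\tau)=\xi$, has exactly one solution on $[\tau,T]$ with graph in $\Gamma$;

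(ii) the resulting control is within $L^\infty$ distance $r$ of $\bar u$, and minimizes $J(\tau,\xi;\cdot)$ among all admissible controls within that distance.

**Theorem 5.2.** *Assume (5), (A1) and coercivity. Then there is a locally optimal feedback control $u^*:\Gamma\to U$ around $(\bar x,\bar u)$ such that*
$$|u^*(t,x)-u^*(t',x')|\le C\big(|t-t'|+|x-x'|\big)^\alpha\quad\text{on }\Gamma \tag{18}$$
*with $\alpha=1/4$. Under (A2) this holds with $\alpha=1/3$, and under (A3) with $\alpha=1/2$. Moreover, under (A3) and for every $d>0$, the function $u^*$ is Lipschitz with constant $C/\sqrt d$ on the part of $\Gamma$ where all $c_i\le-d$.*

The feedback is the initial value of $u[t,x]$. To estimate it, we combine (11), which controls an $L^2$ norm, with the time regularity in Theorem 4.3. The last assertion also needs a bound on the speed at which optimal trajectories approach the boundary. This bound is a one-sided form of Glaeser's inequality [6].

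**Lemma 5.3.** *Assume (A2) and coercivity. There is $K\ge2$ such that, for each process of Theorem 4.3 and each $i$, the slack $z(t)=-c_i(t,x(t))$ satisfies $|\ddot z|\le K$ a.e. and*
$$\sqrt{z(t)}\ge\sqrt{z(s)}-K(t-s)\qquad\text{for }\tau\le s\le t\le T. \tag{19}$$

*Proof.* The bound on $\ddot z$ follows from $\|\dot u\|_\infty\le C$. Suppose $t\le T-s_0$ and $z(t)>0$, and take $\kappa=\min\{s_0,\sqrt{z(t)}\}$. Then
$$0\le z(t+\kappa)\le z(t)+\kappa\dot z(t)+C\kappa^2,$$
which gives $\dot z(t)\ge-C\sqrt{z(t)}$. For $t>T-s_0$ the same inequality holds because $z$ is bounded away from zero. Integrating it gives (19) up to the first zero of $z$ in $[s,T]$. After that zero the right side of (19) is nonpositive. □

*Proof of Theorem 5.2.* *Step 1: dependence on the initial state.* Take two processes of Theorem 4.3 with the same initial time $\tau$. Both are feasible, so the integral in (11) is nonnegative. Hence
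$$e_0^2\le C|\Delta\xi|\big(|\Delta\lambda(\tau)|+|\Delta\xi|\big)\le C|\Delta\xi|. \tag{20}$$
Since $u(T)=\hat u(T,x(T),g_x(x(T)))$, we also have $|\Delta u(T)|\le Ce_0$. Therefore
$$\|\Delta u\|_\infty^2\le|\Delta u(T)|^2+2\|\Delta u\|_2\|\Delta\dot u\|_2\le C|\Delta\xi|^{1/2}.$$
Under (A2) we have the better estimate
$$\|\Delta u\|_\infty^3\le|\Delta u(T)|^3+3\|\Delta u\|_2^2\|\Delta\dot u\|_\infty\le Ce_0^2\le C|\Delta\xi|. \tag{21}$$
Under (A3), (12) and (20) give $e_0^2\le C|\Delta\xi|(\|\Delta u\|_\infty+|\Delta\xi|)$. Inserting this into (21) and using (12) again, we obtain
$$\|\Delta u\|_\infty+\|\Delta\lambda\|_\infty+\|\Delta\nu\|_\infty\le C|\Delta\xi|^{1/2},\qquad e_0\le C|\Delta\xi|^{3/4}. \tag{22}$$
In each of the three cases, $\|\Delta u\|_\infty\le C|\Delta\xi|^\alpha$.

*Step 2: the feedback.* By (20), $\|x[\tau,\xi]-\bar x\|_\infty\le C|\xi-\bar x(\tau)|^{1/2}$. So for small $\delta'$ the union $\Gamma$ of the graphs of $x[\tau,\xi]$, $(\tau,\xi)\in\Gamma_{\delta'}$, lies in $\Gamma_\delta$. Define
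$$u^*(t,x)=u[t,x](t),\qquad(t,x)\in\Gamma .$$
Concatenation of controls preserves the bound $\|u-\bar u\|_\infty\le r$. By the uniqueness in Theorem 4.3, a tail of one of these optimal controls is therefore the optimal control from its own starting point. Thus for every $(\tau,\xi)\in\Gamma$ the graph of $x[\tau,\xi]$ lies in $\Gamma$, and
$$u[\tau,\xi](t)=u^*(t,x[\tau,\xi](t)). \tag{23}$$

Let $(\tau,\xi),(\tau',\xi')\in\Gamma$ with $\tau\le\tau'$. Put $D=\tau'-\tau+|\xi-\xi'|$ and $\xi''=x[\tau,\xi](\tau')$, so that $|\xi''-\xi'|\le CD$. By (23) and $\|\dot u\|_2\le C$,
$$|u^*(\tau,\xi)-u^*(\tau',\xi'')|\le CD^{1/2}.$$
By Step 1, $|u^*(\tau',\xi'')-u^*(\tau',\xi')|\le CD^\alpha$. This proves (18).

*Step 3: the closed loop.* By (23), $x[\tau,\xi]$ solves the closed-loop equation, and it satisfies Definition 5.1(ii). It remains to prove uniqueness.

By (9) and Lemma 3.1, $V$ is Lipschitz in $\xi$. It is also Lipschitz along optimal trajectories. The intermediate point $\xi''$ of Step 2 then shows that $V$ is Lipschitz on $\Gamma$.

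Let $x$ be any closed-loop solution with graph in $\Gamma$. For each $t<T$, the curves $x$ and $x[t,x(t)]$ have the same right derivative at $t$. Hence, as $s\downarrow0$,
$$V(t+s,x(t+s))=V\big(t+s,x[t,x(t)](t+s)\big)+o(s)=V(t,x(t))-s\,h\big(t,x(t),u^*(t,x(t))\big)+o(s).$$
Integrating, and using $V(T,\cdot)=g$, we find that the control $u^*(\cdot,x(\cdot))$ has cost $V(\tau,\xi)$. It is admissible and within distance $r$ of $\bar u$. By Theorem 4.3 it equals $u[\tau,\xi]$.

*Step 4: the Lipschitz estimate.* Assume (A3). By Lemma 3.4 the adjoint function of each optimal process is unique. Denote by $\lambda^*(t,x)$ its initial value for the process starting at $(t,x)$. As in (23), $\lambda(t)=\lambda^*(t,x(t))$ along optimal processes, and
$$u^*(t,x)=\hat u(t,x,\lambda^*(t,x)). \tag{24}$$
The adjoint functions are uniformly Lipschitz in time, because $\dot\mu$ is bounded. By (22) and the argument of Step 2, $\lambda^*$ is Hölder continuous on $\Gamma$ with exponent $1/2$.

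Consider two initial points at the same time $\tau$, at both of which all $c_i\le-d$. Put $s=\sqrt d/K$; this number is bounded above. By (19), no constraint is active along either process at times in $[\tau,\tau+s)$. If $\tau+s>T$, then $\Delta\nu=0$. Otherwise $\Delta\nu$ is constant on $[\tau,\tau+s]$, and at some point of this interval $|\Delta u|\le\|\Delta u\|_2/\sqrt s$. In both cases (12) gives $|\Delta\lambda(\tau)|\le Ce_0/\sqrt s$. Combining this with (20), we get $|\Delta\lambda(\tau)|\le C|\Delta\xi|/s$.

For different initial times, use the notation of Step 2. If $D$ is less than a small fixed multiple of $d$, then all $c_i(\tau',\xi'')\le-d/2$, and the estimate just proved applies at time $\tau'$. Otherwise $D^{1/2}\le CD/\sqrt d$, and the Hölder estimate suffices. Thus $\lambda^*$ has Lipschitz constant $C/\sqrt d$ on the set in question, and by (24) so does $u^*$. □

## 6 Lipschitz continuity in the slack variables

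For $(t,x)\in\Gamma$, let $\sigma(t,x)$ be the vector with components $\sigma_i(t,x)=\sqrt{-c_i(t,x)}$.

**Theorem 6.1.** *Assume (5), (A4) and coercivity, and let $\delta'$ in the definition of $\Gamma$ be small enough. Then on $\Gamma$,*
$$|u^*(t,x)-u^*(t',x')|+|\lambda^*(t,x)-\lambda^*(t',x')|\le C\big(|t-t'|+|x-x'|+|\sigma(t,x)-\sigma(t',x')|\big). \tag{25}$$
*In particular, $u^*(t,x)=\Phi(t,x,\sigma(t,x))$ for a Lipschitz function $\Phi:\mathbb R^{1+n+k}\to U$.*

The idea is to subtract from each slack a nonnegative minorant with the same initial value. This makes the slack start at zero and preserves its complementarity with the multiplier. A maximum principle then bounds the initial slope of the difference of two modified slacks.

*Proof.* Let $(\tau_0,\xi_0),(\tau,\xi')\in\Gamma$ with $\vartheta:=\tau-\tau_0\ge0$. Put
$$\sigma=\sigma(\tau_0,\xi_0),\qquad\sigma'=\sigma(\tau,\xi'),\qquad D=\vartheta+|\xi_0-\xi'|+|\sigma-\sigma'|.$$
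We may assume $D>0$. On $[\tau,T]$ we compare the optimal process from $(\tau_0,\xi_0)$, unprimed, with that from $(\tau,\xi')$, primed. Then $\Delta\xi=x(\tau)-\xi'=O(D)$. Put $e=D+\|\Delta u\|_2$, so that $e_0\le Ce$.

It suffices to prove
$$|\Delta\nu(\tau)|\le Ce. \tag{26}$$
Indeed, (12) then gives $|\Delta\lambda(\tau)|\le Ce$, and (20) gives $\|\Delta u\|_2^2\le CDe$. Hence $e\le CD$. Since $|\lambda(\tau)-\lambda(\tau_0)|\le C\vartheta$, estimate (25) follows from (24). The function $\Phi$ is obtained by Lipschitz extension followed by projection onto $U$.

If $\tau>T-s_0$, then $\Delta\nu=0$. Otherwise let $\theta$ be an anchor of $\tau$, put $I=I(\theta)$, and work on $[\tau,\tau+s_0]$. For $i\notin I$, the function $\Delta\nu_i$ is constant there, and it is $O(e)$ by (12) and (13). It remains to bound $\Delta\nu_I(\tau)$.

*Step 1: the minorants.* Let $z_i,z_i'$ be the slacks of the two processes. We construct functions $\zeta_i,\zeta_i'$ of class $C^{1,1}$ such that
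$$0\le\zeta_i\le z_i,\qquad0\le\zeta_i'\le z_i',\qquad\zeta_i(\tau)=z_i(\tau),\qquad\zeta_i'(\tau)=z_i'(\tau),$$
and such that $\ell_i=\zeta_i-\zeta_i'$ satisfies
$$\|\ell_i\|_*:=\|\dot\ell_i\|_\infty+\|\ddot\ell_i\|_1\le CD. \tag{27}$$

For $a\ge0$ let $\Pi_a(t)=\big(a-K(t-\tau)\big)_+^2$. Then $\|\Pi_a-\Pi_{a'}\|_*\le4K|a-a'|$. Take $\zeta_i'=\Pi_{\sigma_i'}$, which lies below $z_i'$ by (19).

Put $a=\sqrt{z_i(\tau)}$. By (19), $a\ge\sigma_i-K\vartheta$. If $a\le\sigma_i+K\vartheta$, take $\zeta_i=\Pi_a$.

Otherwise $\vartheta>0$ and $d:=a^2-\sigma_i^2>K^2\vartheta^2$. The mean slope of $z_i$ on $[\tau_0,\tau]$ is $d/\vartheta$, so
$$\dot z_i(\tau)\ge d/\vartheta-K\vartheta\ge d/(2\vartheta).$$
Hence $z_i$ is nondecreasing for $0\le t-\tau\le s_1:=d/(2K\vartheta)$. Take
$$\zeta_i(t)=\Pi_{\sigma_i}(t)+d\,\big(1-(t-\tau)/s_1\big)_+^2 .$$
For $t-\tau\le s_1$ we have $\zeta_i\le a^2\le z_i$. Afterwards $\zeta_i=\Pi_{\sigma_i}\le\Pi_a\le z_i$. The second summand has seminorm $\|\cdot\|_*$ at most $4d/s_1=8K\vartheta$. This proves (27).

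For $i\in I$ define
$$y_i=(\zeta_i-z_i)-(\zeta_i'-z_i')=c_i(\cdot,x)-c_i(\cdot,x')+\ell_i .$$
Almost everywhere on $\{\dot\mu_i>0\}$ we have $z_i=\zeta_i=0$, and so $y_i\ge0$. Likewise $y_i\le0$ almost everywhere on $\{\dot\mu_i'>0\}$. Therefore
$$y(\tau)=0,\qquad y_i\,\Delta\dot\mu_i\ge0\quad\text{a.e.},\qquad\Delta\dot\nu=-\Delta\dot\mu . \tag{28}$$

*Step 2: the case $I=\{i\}$.* The values $u(t)$ and $u'(t)$ minimize strongly convex Hamiltonians over the same set. Adding the two growth inequalities gives
$$\frac\rho2|\Delta u|^2\le-\Delta\lambda^\top\big(f(t,x,u)-f(t,x,u')\big)+Ce|\Delta u| .$$
By (12) and (27),
$$\Delta\lambda=c_{i,x}^\top\Delta\nu_i+O(e),\qquad c_{i,x}\big(f(t,x,u)-f(t,x,u')\big)=\dot y_i+O(e).$$
Using also $|\Delta\nu_i|\le C(|\Delta u|+e)$, we obtain
$$-\Delta\nu_i\,\dot y_i\ge\frac\rho2|\Delta u|^2-Ce(|\Delta u|+e).$$
The same bound on $|\Delta\nu_i|$ shows that the right side is positive whenever $|\Delta\nu_i|>C_1e$, for a suitable constant $C_1$.

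Suppose $\Delta\nu_i(\tau)>C_1e$. As long as $\Delta\nu_i>C_1e$, we have $\dot y_i<0$, and so $y_i<0$ for $t>\tau$. By (28), $\Delta\nu_i$ is then nondecreasing. Hence $\Delta\nu_i\ge\Delta\nu_i(\tau)$ on all of $[\tau,\tau+s_0]$, and
$$s_0\,\Delta\nu_i(\tau)\le\|\Delta\nu\|_1\le Ce.$$
The case $\Delta\nu_i(\tau)<-C_1e$ is symmetric. This proves (26).

*Step 3: the case $|I|\ge2$.* Along each process, the time derivative of $c_I$ equals
$$F(t,x,p,\nu):=c_{I,t}+c_{I,x}\,f\big(t,x,\hat u(t,x,p+c_x^\top\nu)\big).$$
By (12) and (22), for small $\delta'$ both triples $(x,p,\nu)$ are uniformly close to the reference triple. So $(t,x,p+c_x^\top\nu)$ stays in $\mathcal O_\beta$ along the segment joining them. There $\hat u$ is interior to $U$ by Remark 2.1(e), and it solves $H_u=0$.

By the implicit function theorem, $F$ is differentiable in $(x,p,\nu)$, and its derivative is Lipschitz in all variables. Moreover,
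$$-\partial F/\partial\nu_I=(c_{I,x}f_u)\,H_{uu}^{-1}\,(c_{I,x}f_u)^\top$$
is symmetric, and it is uniformly positive definite by Remark 2.1(d). Let $Q(t)$ be the inverse of the average of this matrix over the segment. Both processes are uniformly Lipschitz in time. Hence so are $Q$ and the averages of the other derivatives of $F$. The mean value formula, (12) and (27) now give
$$Q\dot y=-\Delta\nu_I+R,\qquad\|R\|_\infty+\|\dot R\|_1\le Ce. \tag{29}$$
In particular $\|y\|_\infty\le\|\dot y\|_1\le Ce$.

We finish with a version of Kato's inequality [10]. If $\dot y(\tau)=0$, then (26) follows from (29). Otherwise let $(\tau,t_1)$ be the maximal subinterval of $(\tau,\tau+s_0)$ with left endpoint $\tau$ on which $y\ne0$. On it define
$$\chi=(y^\top Qy)^{1/2},\qquad\psi=y^\top Q\dot y/\chi .$$
Since $y$ is $C^1$ and $y(\tau)=0$, we have $\psi(\tau+)=a_0$, where $a_0:=(\dot y^\top Q\dot y)^{1/2}(\tau)$. Differentiation gives
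$$\dot\chi=\psi+\frac{y^\top\dot Qy}{2\chi},\qquad\dot\psi=\frac{\dot y^\top Q\dot y-\psi^2}{\chi}+\frac{y^\top(\Delta\dot\mu_I+\dot R)}{\chi}-\psi\,\frac{y^\top\dot Qy}{2\chi^2}.$$
By the Cauchy–Schwarz inequality and (28), $\dot\psi\ge-C(|\dot R|+|\dot y|)$. Hence $\psi\ge a_0-Ce$, and $\dot\chi\ge a_0-C_2e$ on $(\tau,t_1)$ for a constant $C_2$.

If $a_0>C_2e$, then $\chi$ is increasing, so $t_1=\tau+s_0$ and
$$s_0(a_0-C_2e)\le\chi(\tau+s_0)\le Ce .$$
In all cases $a_0\le Ce$. Now (29) gives (26). □

We do not know whether (A4) can be weakened to (A3) in this theorem.

## 7 Sharpness of the exponents

The minimizers in Theorem 4.3 are unique. Hence any continuous feedback that generates them agrees with $u^*$ for $t<T$, and the limitations below cannot be avoided by another construction.

**Theorem 7.1.** *Assume (5), (A3) and coercivity, and suppose that $\bar\mu\ne0$. Then there is no function $\omega$ with $\omega(s)=o(\sqrt s)$ as $s\downarrow0$ such that*
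$$|u^*(t,x)-u^*(t,\bar x(t))|\le\omega(|x-\bar x(t)|)\quad\text{on }\Gamma .$$
*In particular, $u^*$ is not Hölder continuous with any exponent greater than $1/2$.*

*Proof.* Suppose such an $\omega$ exists; we may take it nondecreasing. By Theorem 4.3, $\bar\mu$ has a bounded density. Let $\tau\in(0,T)$ be a Lebesgue point at which this density has a value $a\ne0$. By (A1) there is $X\in\mathbb R^n$ with $\bar c_{i,x}(\tau)X\le-1$ for $i\in I(\tau)$. For small $s>0$, the point $\xi=\bar x(\tau)+s^2X$ satisfies $(\tau,\xi)\in\Gamma$. Compare the optimal process from this point with the reference process.

As long as $|\Delta x|\le2s^2|X|$, we have $|\Delta u|=o(s)$ and $|\Delta\dot x|=o(s)$. Therefore, uniformly on $[\tau,\tau+s]$,
$$\Delta x=s^2X+o(s^2),\qquad\Delta u=o(s).$$
For $i\in I(\tau)$ it follows that
$$c_i(t,x(t))\le c_i(t,\bar x(t))-s^2+o(s^2)<0$$
on this interval. The other constraints are inactive there by continuity. Thus $\mu$ vanishes on $[\tau,\tau+s]$, and
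$$\Delta\nu(\tau+s)-\Delta\nu(\tau)=\bar\mu([\tau,\tau+s))=sa+o(s).$$
On the other hand, $e_0=O(s^{3/2})$ by (22). So (12) gives $\Delta\nu=o(s)$ on $[\tau,\tau+s]$, a contradiction. □

In the next two examples $g=0$, $x_0=0$, $H_{uu}$ is the identity, and $\Omega_{\lambda,\mu}(w)=\|w\|_2^2$ for all multipliers. Hence coercivity holds.

**Example 7.2 (the exponent 1/4 under (A1)).** Let $T=2$, $U=\{u\in\mathbb R^2:u_1\ge u_2^2\}$, and
$$\dot x_1=u_1,\quad\dot x_2=0,\quad h=\tfrac12(u_1+1)^2+\tfrac12(u_2-x_2)^2,\quad c=-\tfrac12(t-1)^2-x_1 .$$
The pair $\bar x=0$, $\bar u=0$ satisfies (5) with zero multipliers. The constraint is active only at $t=1$, and (A1) holds with $v=(1,0)$. For small $s>0$ take $\tau=1-s$ and the two feasible states
$$\xi=(0,\sqrt s),\qquad\xi'=(-s^2/2,\sqrt s).$$

From $\xi$, every $U$-valued control is admissible. The optimal control is therefore the projection of $(-1,\sqrt s)$ onto $U$. Its second component solves $2u_2^3+3u_2=\sqrt s$, so $u_2^*(\tau,\xi)\le\sqrt s/3$.

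At $(\tau,\xi')$ the constraint is active, and feasibility forces $u_1:=u_1^*(\tau,\xi')\ge s$. Hence $(u_1,\sqrt s)\in U$. Testing (4) with this point gives $u_2^*(\tau,\xi')=\sqrt s$. Consequently
$$|u^*(\tau,\xi)-u^*(\tau,\xi')|\ge\tfrac23\sqrt s\ge\tfrac23|\xi-\xi'|^{1/4}.$$

**Example 7.3 (the exponent 1/3 under (A2)).** Let $T=3$, $U=\mathbb R^2$, $h=|u|^2/2$, and
$$\dot x_1=u_1,\qquad\dot x_2=(1-t)_+u_2,\qquad c_{1,2}=1-(t-2)^2-x_1\pm x_2 .$$
The dynamics are only Lipschitz in $t$, as Section 2 allows. Put $a=4-2\sqrt3$ and $\bar u_2=0$. Let $\bar u_1$ equal $a$ on $[0,\sqrt3]$, equal $4-2t$ on $[\sqrt3,2]$, and vanish on $[2,3]$. Both constraints are active exactly on $[\sqrt3,2]$. Assumption (5) holds with $\dot\mu_1=\dot\mu_2=1$ on that interval, and (A2) holds with $w=(1,0)$.

For small $s>0$ take $\tau=1-s$ and $\xi=(\bar x_1(\tau),as^3/3)$. The control
$$u_1=\bar u_1,\qquad u_2=-a(1-t)_+$$
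brings $x_2$ to zero at $t=1$ and is admissible. It is stationary with $\dot\mu_1=2$ and $\dot\mu_2=0$ on $[\sqrt3,2]$. The problem is convex, so this control is optimal. Hence
$$|u^*(\tau,\xi)-u^*(\tau,\bar x(\tau))|=as,\qquad|\xi-\bar x(\tau)|=as^3/3 .$$

**Example 7.4 (a constraint active at the final time).** Let $\dot x=u\in\mathbb R$, $g=0$, $h=(u+1)^2/2$, $c=-x$ and $x_0=0$. The pair $\bar x=0$, $\bar u=0$, with a unit atom of the multiplier at $T$, satisfies all our assumptions except $c(T,\bar x(T))<0$. By Jensen's inequality the optimal controls are constant, and
$$u^*(t,x)=-\min\{1,\,x/(T-t)\}\qquad\text{for }t<T,\ x\ge0.$$
This function has no limit at $(T,0)$.

## 8 Regularity of the value function

The proof of Theorem 5.2 showed that $V$ is Lipschitz on $\Gamma$. It need not be differentiable, even under (A2). In Example 7.3, for $1\le\tau<\sqrt3$, the total multiplier can be split arbitrarily between the two constraints. Then $\lambda_2(\tau)$ takes every value in $[-a,a]$, and by (9) each resulting $\lambda(\tau)$ is a subgradient of $V(\tau,\cdot)$ at $\bar x(\tau)$. Independence excludes this behavior.

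**Theorem 8.1.** *Assume (5), (A3) and coercivity, and put $H^*(t,x)=H(t,x,u^*(t,x),\lambda^*(t,x))$. For all $(\tau,\xi),(\tau',\xi')\in\Gamma$, with $D=|\tau'-\tau|+|\xi'-\xi|$,*
$$\big|V(\tau',\xi')-V(\tau,\xi)+H^*(\tau,\xi)(\tau'-\tau)-\lambda^*(\tau,\xi)^\top(\xi'-\xi)\big|\le CD^{3/2}. \tag{30}$$
*The gradient $(V_t,V_x)=(-H^*,\lambda^*)$ is Hölder continuous on $\Gamma$ with exponent $1/2$, and with no larger exponent if $\bar\mu\ne0$. Under the assumptions of Theorem 6.1, it is a Lipschitz function of $(t,x,\sigma(t,x))$.*

*Proof.* The regularity of $\lambda^*$ and $H^*$ follows from Step 4 of the proof of Theorem 5.2 and from Theorem 6.1. A larger exponent for $\lambda^*$ would pass to $u^*$ by (24), contrary to Theorem 7.1.

Suppose first that $\tau=\tau'$. Applying (9) to each of the two optimal processes gives
$$-CD^2\le V(\tau,\xi')-V(\tau,\xi)-\lambda^*(\tau,\xi)^\top(\xi'-\xi)\le|\lambda^*(\tau,\xi')-\lambda^*(\tau,\xi)|\,D+CD^2 ,$$
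which implies (30).

Now let $\tau<\tau'$ and $\xi''=x[\tau,\xi](\tau')$. The optimal control and the adjoint function are uniformly Lipschitz in time. So, with $f$ and $h$ evaluated at $(\tau,\xi,u^*(\tau,\xi))$,
$$\xi''=\xi+(\tau'-\tau)f+O(D^2),\qquad V(\tau',\xi'')=V(\tau,\xi)-(\tau'-\tau)h+O(D^2),$$
and $\lambda^*(\tau',\xi'')=\lambda^*(\tau,\xi)+O(D)$. Combining these relations with the equal-time estimate for $\xi''$ and $\xi'$ proves (30). For $\tau>\tau'$, exchange the two points and use the Hölder continuity of $H^*$ and $\lambda^*$. □

By (24), under the assumptions of Theorem 8.1 the local Hamilton–Jacobi–Bellman equation
$$V_t(t,x)+\min\{H(t,x,v,V_x(t,x)):v\in U,\ |v-\bar u(t)|\le r\}=0$$
holds at every point of $\Gamma$, including the points where state constraints are active. The minimization does not involve the state constraints. Its unique minimizer is $u^*(t,x)$.
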